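# Exact convergence rates of first-order primal-dual algorithms for semialgebraic saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the possible convergence rates of the Condat-Vu, PDFP and AFBA methods for convex-concave saddle point problems with bilinear coupling, semialgebraic data and at least one solution. No error bound is assumed. Under the standard stepsize conditions, every sequence of iterates either converges Q-linearly or has an error of exact order $k^{-\delta}$, where $\delta$ belongs to a finite set of positive rational numbers depending only on the problem. We also prove a converse to the known linear convergence under calmness. If calmness fails at a relative interior point of the solution set, then an open set of starting points, of density at least $1/2$ at that point, produces the exact order $k^{-\gamma/(1-\gamma)}$, where $\gamma$ is the best exponent of a Hölder error bound there. Hence, for a semialgebraic problem with a unique saddle point, calmness is necessary and sufficient for linear convergence from every starting point. Examples show that the constant $1/2$ is optimal and that neither semialgebraicity nor the relative interior condition can be omitted.

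**Keywords** First-order primal-dual algorithm · Saddle point problem · Calmness · Semialgebraic function · Exact convergence rate

## 1 Introduction

This paper concerns the asymptotic speed of primal-dual algorithms for the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+h(x)+\langle Kx,y\rangle-g(y).\tag{1.1}$$

Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces and $K$ is linear with $L=\|K\|$. The functions $f$ and $g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient.

We consider three methods. Each begins an iteration by computing

$$\bar x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^k-\tau\nabla h(x^k)\big).$$

The Condat-Vu method [11,23], which extends that of Chambolle and Pock [9], continues with

$$\text{(I)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\bar x^{k+1}-x^k)\big),\qquad x^{k+1}=\bar x^{k+1}.$$

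The primal-dual fixed-point method (PDFP) [10] and asymmetric forward-backward-adjoint splitting (AFBA) [18] both set $y^{k+1}=\operatorname{prox}_{\sigma g}(y^k+\sigma K\bar x^{k+1})$. They finish, respectively, with

$$\text{(II)}\qquad x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^{k+1}-\tau\nabla h(x^k)\big),$$

$$\text{(III)}\qquad x^{k+1}=\bar x^{k+1}-\tau K^*(y^{k+1}-y^k).$$

Jiang, Wu, Cai and Zhang [15] analyzed these methods together. They proved an ergodic $O(1/N)$ bound for the gap (see also [12]), and linear convergence when the inverse of the KKT mapping is calm at the limit. Calmness holds for piecewise linear-quadratic problems and at strictly complementary solutions of a large class of conic programs [13], but it can fail in the presence of curved constraints. This leaves two questions. Is calmness needed for linear convergence? What is the true rate when it fails?

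The known answers to the first question require uniformity. An error bound follows from linear convergence whose constants are uniform over all starting points near a solution [19]. Xin Jiang [16] gives such an equivalence for the Chambolle-Pock method in semidefinite programming, and observes that individual sequences can converge linearly without the error bound. These results do not exclude that every sequence converges linearly, each with its own constants.

For the second question, the general results are upper bounds. For minimization they follow from the Łojasiewicz inequality [1]. For averaged iterations with a Hölder error bound of order $\gamma<1$, Borwein, Li and Tam [7] obtain the bound $O(k^{-\gamma/(2(1-\gamma))})$. Matching lower bounds have been found for special configurations, including planar problems [3], certain nontransversal intersections [20] and a $3\times3$ semidefinite program [16].

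We address both questions when $f,g,h$ are semialgebraic and (1.1) has a solution, under the stepsize conditions of [15].

**(i)** Every sequence generated by (I), (II) or (III) either converges Q-linearly or has an error bounded above and below by multiples of $k^{-\delta}$. The exponent lies in a finite set of rational numbers that is independent of the method, the stepsizes and the starting point (Theorem 1). Rates such as $e^{-\sqrt k}$, $(\log k)/k$ and $k^{-\sqrt2}$ never occur.

**(ii)** Suppose that calmness fails at a relative interior point of the solution set, and let $\gamma$ be the best Hölder exponent there. Then the error has exact order $k^{-\gamma/(1-\gamma)}$ for a set of starting points of density at least $1/2$ at that point (Theorem 2). This exponent is twice the one in [7].

**(iii)** For a unique saddle point, calmness is equivalent to linear convergence from every starting point, with no uniformity required (Corollary 2).

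The proofs attach to each solution a finite chain of convex cones, obtained by rescaling the KKT operator. The iterates approach these cones one after another, on separate time scales. The idea of finitely many characteristic exponents comes from the work of Kurdyka, Mostowski and Parusiński on analytic gradient flows [17]. An alternative between fast and slow decay is also known for certain semilinear parabolic equations [14]. Problem (1.1) has neither a gradient structure nor a smooth vector field, so we use two tools from nonlinear semigroup theory: Bénilan's doubling of variables [4] and the regularizing effect of homogeneity found by Bénilan and Crandall [5].

Section 2 collects the background, and Sect. 3 proves the main results. Section 4 contains applications, including an isotropic total variation problem on which all three methods can converge at the exact rate $k^{-1/2}$. Section 5 examines the hypotheses, and Sect. 6 concludes.

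## 2 Preliminary

### 2.1 Basic concepts and optimality conditions

We write $u=(x,y)\in\mathcal U:=\mathcal X\times\mathcal Y$. For a self-adjoint positive definite $G$, let $\|u\|_G^2=\langle u,Gu\rangle$, and let $\operatorname{dist}_G$ be the associated distance. The relative interior is denoted by $\operatorname{ri}$. A set $O$ has *density at least $\alpha$* at $\hat u$ if

$$\liminf_{\rho\downarrow0}\frac{\operatorname{vol}(O\cap B(\hat u,\rho))}{\operatorname{vol}B(\hat u,\rho)}\ge\alpha .$$

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function or multivalued mapping is semialgebraic if its graph is.

**Assumption 1** The functions $f,g,h$ in (1.1) are semialgebraic, and the set $\widehat{\mathcal U}$ of saddle points is nonempty.

Define the KKT operator and the KKT mapping by

$$A(u)=\begin{pmatrix}\partial f(x)+\nabla h(x)+K^*y\\ \partial g(y)-Kx\end{pmatrix},\qquad R(u)=\begin{pmatrix}x-\operatorname{prox}_f(x-\nabla h(x)-K^*y)\\ y-\operatorname{prox}_g(y+Kx)\end{pmatrix}.$$

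The operator $A$ is maximal monotone [2], and $\widehat{\mathcal U}=A^{-1}(0)=R^{-1}(0)$ is closed and convex. Under Assumption 1, $A$ is semialgebraic by the Tarski-Seidenberg theorem [6].

**Definition 1** Let $\gamma\in(0,1]$. An *error bound of order $\gamma$* holds at $\hat u\in\widehat{\mathcal U}$ if, for some $\theta>0$,

$$\operatorname{dist}(u,\widehat{\mathcal U})\le\theta\|R(u)\|^\gamma\quad\text{for all }u\text{ near }\hat u.\tag{2.1}$$

For $\gamma=1$ this is the calmness condition on $R^{-1}$ used in [15], and we say that the problem is *calm at $\hat u$*.

Replacing $\|R(u)\|$ by $\operatorname{dist}(0,A(u))$ in (2.1) gives an equivalent condition. Indeed, nonexpansiveness of the proximal mappings gives $\|R(u)\|\le\operatorname{dist}(0,A(u))$. Conversely, their optimality conditions show that $u'=u-R(u)$ satisfies $\operatorname{dist}(0,A(u'))\le(1+L+L_h)\|R(u)\|$.

### 2.2 Semialgebraic functions and monotone flows

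**Proposition 1** [6,22] *(1) A bounded semialgebraic function on $(0,1)$ has a limit at $0$.*

*(2) Let $\Lambda(\omega,r)\ge0$ be a semialgebraic function of a parameter $\omega$ and of $r\in(0,1)$. There is a finite set $E\subset\mathbb Q$ such that, for each $\omega$, either $\Lambda(\omega,r)=0$ for all small $r$, or $r^{-e}\Lambda(\omega,r)$ has a finite positive limit as $r\downarrow0$ for some $e\in E$.*

For fixed $\omega$, part (2) is the Puiseux expansion. The set $E$ is finite because $(r,\Lambda(\omega,r))$ satisfies a nontrivial polynomial equation whose degree is bounded independently of $\omega$. Two of its monomials must have the same order in $r$, so $e$ is a quotient of bounded integers.

**Proposition 2** *(1)* [2, Chap. 23] *The resolvents $J_B=(I+B)^{-1}$ of maximal monotone operators $B$ are exactly the everywhere defined firmly nonexpansive mappings, and $\operatorname{Gph}B=\{(J_Bw,\,w-J_Bw):w\in\mathcal U\}$.*

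*(2)* [8, Theorem 3.1] *A maximal monotone $B$ generates a semigroup of nonexpansive mappings $S(t)$ on $\overline{\operatorname{dom}B}$. For $\zeta_0\in\operatorname{dom}B$, the curve $\zeta(t)=S(t)\zeta_0$ is the unique Lipschitz solution of $-\zeta'\in B(\zeta)$ with $\zeta(0)=\zeta_0$. Its right derivative exists and satisfies this inclusion at every $t\ge0$.*

We write $B_j\to B$ when the resolvents converge pointwise. Being nonexpansive, they then converge uniformly on bounded sets. Proposition 2(1) therefore gives two properties.

- **(G1)** Every cluster point of a sequence $(z_j,a_j)\in\operatorname{Gph}B_j$ lies in $\operatorname{Gph}B$.
- **(G2)** The distance from $(z,a)\in\operatorname{Gph}B$ to $\operatorname{Gph}B_j$ tends to zero, uniformly on bounded subsets of $\operatorname{Gph}B$.

An operator $B$ is *homogeneous of degree $p$* if $B(\lambda w)=\lambda^pB(w)$ for all $\lambda>0$. The argument for the next lemma is that of Bénilan and Crandall [5].

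**Lemma 1** *Let $B$ be maximal monotone and homogeneous of degree $p>1$, with $0\in B(0)$. Then $\operatorname{dist}(S(t)w,B^{-1}(0))\to0$ as $t\to\infty$ for every $w\in\overline{\operatorname{dom}B}$.*

*Proof* Let $w\in\operatorname{dom}B$ and $\lambda>1$. Uniqueness gives $S(t)(\lambda w)=\lambda S(\lambda^{p-1}t)w$. Since $S(t)$ is nonexpansive and fixes $0$,

$$\|S(\lambda^{p-1}t)w-S(t)w\|\le(1-\lambda^{-1})\|S(t)(\lambda w)\|+\|S(t)(\lambda w)-S(t)w\|\le2(\lambda-1)\|w\|.$$

Dividing by $(\lambda^{p-1}-1)t$ and letting $\lambda\downarrow1$ yields

$$\operatorname{dist}\big(0,B(S(t)w)\big)\le\frac{2\|w\|}{(p-1)t}.$$

Because the graph of $B$ is closed, this bound extends to $w\in\overline{\operatorname{dom}B}$, and all cluster points of the bounded curve $S(t)w$ at infinity are zeros of $B$. □

## 3 Exact convergence rates of Condat-Vu, PDFP and AFBA

Assumption 1 is in force throughout this section. We first isolate two inequalities shared by the three methods. We then define the exponents of a problem and relate them to the iterates.

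### 3.1 Global convergence

**Assumption 2** The stepsizes $\tau,\sigma>0$ satisfy $\tau\sigma L^2+\tau L_h/2<1$ for method I. They satisfy $\tau\sigma L^2<1$ and $\tau L_h<2$ for methods II and III.

Under this assumption, the operators belonging to the chosen method in the following list are positive definite:

$$G_{\rm I}=\begin{pmatrix}I/\tau&-K^*\\-K&I/\sigma\end{pmatrix},\qquad M_{\rm I}=G_{\rm I}-\operatorname{diag}\big(\tfrac{L_h}2I,\,0\big),$$

$$G_{\rm II}=G_{\rm III}=\operatorname{diag}(I/\tau,\,I/\sigma),\qquad M_{\rm II}=M_{\rm III}=G_{\rm II}-\operatorname{diag}\big(\tfrac{L_h}2I,\,\tau KK^*\big).$$

**Definition 2** Let $G$ be self-adjoint and positive definite, $\mu\in(0,1]$ and $\kappa>0$. A sequence $\{u^k\}$ is *admissible* with parameters $(G,\mu,\kappa)$ if there are points $v^{k+1}$ and $b^{k+1}\in A(v^{k+1})$ such that, with $s_k=\|u^k-v^{k+1}\|_G$,

$$\|u^{k+1}-z\|_G^2\le\|u^k-z\|_G^2-\mu s_k^2-2\langle a,v^{k+1}-z\rangle\quad\forall(z,a)\in\operatorname{Gph}A,\tag{3.1}$$

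$$\|G^{-1}b^{k+1}\|_G\le\kappa s_k.\tag{3.2}$$

Inequalities of this type also underlie the hybrid proximal extragradient method [21]. They do not require the iteration mapping to be nonexpansive.

**Lemma 2** *Let $\iota\in\{\rm I,II,III\}$ and let Assumption 2 hold. There are $\mu$ and $\kappa$ such that every sequence generated by method $\iota$ is admissible with parameters $(G_\iota,\mu,\kappa)$.*

*Proof* Put $v^{k+1}=(\bar x^{k+1},y^{k+1})$. Inequality (3.3) of [15, Lemma 2] states that, for every $z=(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,

$$2\Theta\le\|u^k-z\|_{G_\iota}^2-\|u^{k+1}-z\|_{G_\iota}^2-\|u^k-v^{k+1}\|_{M_\iota}^2,$$

where

$$\Theta=f(\bar x^{k+1})-f(x)+\langle\bar x^{k+1}-x,\nabla h(x)+K^*y\rangle+g(y^{k+1})-g(y)-\langle y^{k+1}-y,Kx\rangle.$$

If $a\in A(z)$, the subgradient inequalities give $\Theta\ge\langle a,v^{k+1}-z\rangle$. This proves (3.1) for any $\mu\in(0,1]$ with $M_\iota\succeq\mu G_\iota$.

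The optimality conditions of the proximal steps show that $A(v^{k+1})$ contains

$$b^{k+1}=\begin{pmatrix}(x^k-\bar x^{k+1})/\tau+K^*(y^{k+1}-y^k)+\nabla h(\bar x^{k+1})-\nabla h(x^k)\\(y^k-y^{k+1})/\sigma+\chi K(\bar x^{k+1}-x^k)\end{pmatrix},$$

with $\chi=1$ for method I and $\chi=0$ otherwise. This gives (3.2). □

From now on the parameters are fixed. After replacing the inner product by $\langle\cdot,G\cdot\rangle$ and $A$ by $G^{-1}A$, **we take $G=I$ in all remaining lemmas and proofs of this section**. The cones and exponents of Sect. 3.2 are determined by limits of graphs, so this replacement does not change them.

Taking $a=0$ in (3.1) gives

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-\mu s_k^2\qquad\forall z\in\widehat{\mathcal U}.\tag{3.3}$$

Thus an admissible sequence is bounded and $s_k\to0$. By (3.2) its cluster points are solutions. By (3.3) it converges to a solution $u^\infty$, and

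$$\operatorname{dist}(u^k,\widehat{\mathcal U})\le\|u^k-u^\infty\|\le2\operatorname{dist}(u^k,\widehat{\mathcal U}).\tag{3.4}$$

Put $\nu=\mu^{-1/2}\ge1$. For $(z,a)\in\operatorname{Gph}A$, Young's inequality turns (3.1) into

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-2\langle a,u^k-z\rangle+\nu^2\|a\|^2.\tag{3.5}$$

The right side is at most $(\|u^k-z\|+\nu\|a\|)^2$. Consequently,

$$\|u^{k+N}-z\|\le\|u^k-z\|+\nu N\|a\|.\tag{3.6}$$

### 3.2 Characteristic exponents

For $q\in\widehat{\mathcal U}$, $r>0$ and rational $p\ge1$, define

$$A^p_{q,r}(w)=r^{-p}A(q+rw).$$

This operator is maximal monotone and its graph contains $(0,0)$.

Fix $\hat u\in\widehat{\mathcal U}$. For each $w$, the resolvent of $A^p_{\hat u,r}$ at $w$ is a bounded semialgebraic function of $r$, so it converges as $r\downarrow0$. The limit mapping is firmly nonexpansive. Hence there is a maximal monotone operator $A_p$ with

$$A^p_{\hat u,r}\to A_p\qquad(r\downarrow0).$$

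The identity $A^p_{\hat u,r/\lambda}(\lambda w)=\lambda^pA^p_{\hat u,r}(w)$ shows that $A_p$ is homogeneous of degree $p$. The sets

$$D_p=\overline{\operatorname{dom}A_p},\qquad Z_p=A_p^{-1}(0)$$

are therefore closed convex cones. Let $\mathcal T$ be the tangent cone to $\widehat{\mathcal U}$ at $\hat u$. Convexity of $\widehat{\mathcal U}$ gives $\mathcal T\subseteq Z_p\subseteq D_p$.

**Definition 3** A rational number $p>1$ is a *characteristic exponent* at $\hat u$ if $Z_p\ne D_p$. We set

$$\Sigma=\Big\{\frac1{p-1}:\ p\text{ is a characteristic exponent at some }\hat u\in\widehat{\mathcal U}\Big\}.$$

**Lemma 3** *The set $\Sigma$ is finite. Let $p_1<\dots<p_m$, with $m\ge0$, be the characteristic exponents at $\hat u$. Put $p_0=1$, $p_{m+1}=p_m+1$ and $C_i=Z_{p_i}$. Then*

$$C_0\supsetneq C_1\supsetneq\dots\supsetneq C_m=\mathcal T,\qquad C_i=D_{p_{i+1}}\quad(0\le i\le m).\tag{3.7}$$

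*Proof* Let $1\le p<p'$ be rational. A residual of order $O(r^{p'})$ is $o(r^p)$, so (G1) and (G2) give $D_{p'}\subseteq Z_p$.

Apply Proposition 1(2), with parameter $\omega=(\hat u,w,\varepsilon)\in\widehat{\mathcal U}\times\mathcal U\times(0,\infty)$, to

$$\Lambda(\omega,r)=\min\Big(\{r\}\cup\{\|a\|:\ a\in A(z),\ \|z-\hat u-rw\|\le\varepsilon r\}\Big).$$

The minimum exists because $\operatorname{Gph}A$ is closed. We obtain a finite set $E$ independent of $\hat u$. If $w\in Z_p$, then (G2) gives $\Lambda(\omega,r)=o(r^p)$ for every $\varepsilon>0$.

Suppose that $E\cap(p,p')=\emptyset$. For $w\in Z_p$ it follows that $\Lambda(\omega,r)=O(r^{p'})$. By (G1), some point of $\operatorname{dom}A_{p'}$ lies within $\varepsilon$ of $w$. As $\varepsilon$ is arbitrary,

$$Z_p=D_{p'}\qquad\text{whenever }E\cap(p,p')=\emptyset.\tag{3.8}$$

Suppose instead that $E\cap(p,\infty)=\emptyset$. For $w\in Z_p$ we then have $\Lambda(\omega,r)=0$ for small $r$. A solution thus lies within $\varepsilon r$ of $\hat u+rw$, which proves $Z_p=\mathcal T$.

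If $p>1$ is not in $E$, choose rationals $1\le p^-<p<p^+$ with $E\cap(p^-,p^+)=\emptyset$. Then

$$D_{p^+}\subseteq Z_p\subseteq D_p\subseteq Z_{p^-}=D_{p^+},$$

so $p$ is not characteristic. Hence $\Sigma$ is finite.

Finally, apply (3.8) to consecutive elements of $\{1\}\cup(E\cap(1,\infty))$, and discard those $p>1$ with $Z_p=D_p$. This gives the chain in (3.7) and the identities for $i<m$. The last identity follows from $\mathcal T\subseteq D_{p_{m+1}}\subseteq C_m=\mathcal T$. □

We write $\delta_i=1/(p_i-1)$ for $1\le i\le m$. In the relative interior of the solution set, the base point of the rescaling can be allowed to move.

**Lemma 4** *(1) If $\hat u\in\operatorname{ri}\widehat{\mathcal U}$, $q_j\in\widehat{\mathcal U}$, $q_j\to\hat u$ and $0<r_j\to0$, then $A^p_{q_j,r_j}\to A_p$.*

*(2) The cones $Z_p$ and the characteristic exponents are the same at all points of $\operatorname{ri}\widehat{\mathcal U}$.*

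*Proof* At a relative interior point, $\mathcal T$ is the subspace parallel to the affine hull of $\widehat{\mathcal U}$. Let $\Pi$ be the projection onto it. Take $q,q'$ and $\rho>0$ such that $q+\ell$ and $q'+\ell$ are solutions for all $\ell\in\mathcal T$ with $\|\ell\|\le\rho$.

Let $(z,a)\in\operatorname{Gph}A^p_{q,r}$ and $(z',a')\in\operatorname{Gph}A^p_{q',r}$. Monotonicity against the solutions $q+\ell$ gives $\langle a,rz-\ell\rangle\ge0$, and hence $\rho\|\Pi a\|\le r\langle a,z\rangle$. The same holds for $(z',a')$. Monotonicity also gives $\langle a-a',\,r(z-z')+q-q'\rangle\ge0$. Since $q-q'\in\mathcal T$, we obtain

$$\langle a-a',z-z'\rangle\ge-\beta\big(\langle a,z\rangle+\langle a',z'\rangle\big),\qquad\beta=\|q-q'\|/\rho.\tag{3.9}$$

(1) Fix $w$, and write $w=z_j+a_j$ with $(z_j,a_j)\in\operatorname{Gph}A^p_{q_j,r_j}$. These pairs are bounded. Use (3.9) with $q=q_j$ and $q'=\hat u$. One value of $\rho$ works for all large $j$, so $\beta\to0$. By (G2), every cluster point of $(z_j,a_j)$ is monotonically related to all of $\operatorname{Gph}A_p$. By maximality it belongs to this graph. Thus $z_j\to J_{A_p}w$.

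(2) Let $w$ belong to the cone $Z_p$ at $q$. Let $r\downarrow0$ in (3.9), with $(z,a)\to(w,0)$. We find that

$$\langle a',\,z'-w/(1+\beta)\rangle\ge0$$

for all $(z',a')$ in the graph of the limit operator at $q'$. By maximality and homogeneity, $w$ belongs to the cone $Z_p$ at $q'$. By symmetry the two cones coincide. The cones $Z_p$ determine the cones $D_p$, $p>1$, through (3.8). □

**Lemma 5** *(1) If an error bound of order $\gamma$ holds at $\hat u$, then $p_m\le1/\gamma$. In particular, calmness at $\hat u$ implies $m=0$.*

*(2) If $\hat u\in\operatorname{ri}\widehat{\mathcal U}$, then an error bound of order $1/p_m$ holds at $\hat u$.*

*Proof* (1) Let $p>1/\gamma$ be rational and $w\in\operatorname{dom}A_p$. By (G2) and the error bound, there are $w_r\to w$ with $\operatorname{dist}(\hat u+rw_r,\widehat{\mathcal U})=O(r^{p\gamma})=o(r)$. Hence $w\in\mathcal T$, so $D_p=Z_p$.

(2) Otherwise there are $(z_j,a_j)\in\operatorname{Gph}A$ with $z_j\to\hat u$, $r_j=\operatorname{dist}(z_j,\widehat{\mathcal U})>0$ and $\|a_j\|=o(r_j^{p_m})$. Let $q_j$ be the solution nearest to $z_j$. For large $j$, the unit vectors $(z_j-q_j)/r_j$ are orthogonal to $\mathcal T$. By Lemma 4(1) and (G1), their cluster points lie in $Z_{p_m}=\mathcal T$, a contradiction. □

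### 3.3 The iterates near a solution

We treat two settings together. Either $\hat u$ is any solution and $Q=\{\hat u\}$, or $\hat u\in\operatorname{ri}\widehat{\mathcal U}$ and $Q=\widehat{\mathcal U}$. Put

$$d(u)=\operatorname{dist}(u,Q),\qquad d_i(u)=\operatorname{dist}(u-\hat u,C_i).$$

In the second setting each $C_i$ contains the subspace $\mathcal T$. Thus, in both settings, $d_i(u)=\operatorname{dist}(u-q,C_i)$ for all $q\in Q$. By (3.3), $d(u^k)$ and $\|u^k-\hat u\|$ are nonincreasing along an admissible sequence.

A *rescaled family* consists of admissible sequences $\{u_j^k\}_{k\ge0}$, points $q_j\in Q$ with $q_j\to\hat u$, and positive numbers $r_j\to0$, such that the vectors

$$w_j^k=(u_j^k-q_j)/r_j$$

satisfy $\sup_j\|w_j^0\|<\infty$. For such a family, $\|w_j^k\|\le\|w_j^0\|$ and $A^p_{q_j,r_j}\to A_p$.

By (3.6) and (G2),

$$N_jr_j^{p-1}\to0\quad\Longrightarrow\quad\limsup_j\big(\|w_j^{N_j}-z\|-\|w_j^0-z\|\big)\le0\tag{3.10}$$

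for all $z\in\operatorname{dom}A_p$. By density this holds for all $z\in D_p$. The next lemma describes the motion on the time scale $r_j^{1-p}$. Its proof adapts the uniqueness argument of Bénilan [4].

**Lemma 6** *Let $p>1$ be rational and let $S_p$ be the semigroup generated by $A_p$. If a rescaled family satisfies $w_j^0\to w\in D_p$, then*

$$w_j(t):=w_j^{\lfloor tr_j^{1-p}\rfloor}\to S_p(t)w$$

*uniformly on bounded subsets of $[0,\infty)$.*

*Proof* Put $\eta_j=r_j^{p-1}\to0$. For $(z,a)\in\operatorname{Gph}A^p_{q_j,r_j}$, inequality (3.5) reads

$$\|w_j^{k+1}-z\|^2\le\|w_j^k-z\|^2-2\eta_j\langle a,w_j^k-z\rangle+\nu^2\eta_j^2\|a\|^2.\tag{3.11}$$

Fix $T>0$ and $\zeta_0\in\operatorname{dom}A_p$. Let $\zeta(s)=S_p(s)\zeta_0$, with Lipschitz constant $\ell$, and write $\zeta'$ for its right derivative. The pairs $(\zeta(s),-\zeta'(s))$ form a bounded subset of $\operatorname{Gph}A_p$. By (G2) they are approximated uniformly by points of $\operatorname{Gph}A^p_{q_j,r_j}$.

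Set $\Phi_j(t,s)=\|w_j(t)-\zeta(s)\|^2$, so that $\partial_s\Phi_j=-2\langle\zeta'(s),w_j(t)-\zeta(s)\rangle$. Summing (3.11), and using (3.6), we obtain numbers $\varepsilon_j\to0$ such that, for $0\le t\le t'\le T+1$ and $0\le s\le T+1$,

$$\Phi_j(t',s)-\Phi_j(t,s)+\int_t^{t'}\partial_s\Phi_j(\vartheta,s)\,d\vartheta\le\varepsilon_j,\tag{3.12}$$

$$\|w_j(t')-\zeta(s)\|\le\|w_j(t)-\zeta(s)\|+\nu\ell(t'-t)+\varepsilon_j.\tag{3.13}$$

Here the last terms of (3.11) sum to $O(\eta_j)$, and replacing the sum by an integral also costs $O(\eta_j)$.

Fix $\lambda\in(0,1)$. For $0\le t\le T$, let $\Psi_j(t)$ be the mean of $\Phi_j$ over the square $[t,t+\lambda]^2$. This function is Lipschitz. For almost every $t$, (3.12) gives

$$\lambda^2\Psi_j'(t)=\int_t^{t+\lambda}\Big[\Phi_j(t+\lambda,s)-\Phi_j(t,s)+\int_t^{t+\lambda}\partial_s\Phi_j(\vartheta,s)\,d\vartheta\Big]ds\le\lambda\varepsilon_j.$$

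Hence $\Psi_j(t)\le\Psi_j(0)+T\varepsilon_j/\lambda$.

By (3.13) and the Lipschitz continuity of $\zeta$,

$$\Phi_j^{1/2}\le\|w_j^0-\zeta_0\|+(\nu+1)\ell\lambda+\varepsilon_j\quad\text{on }[0,\lambda]^2,$$

$$\|w_j(t+\lambda)-\zeta(t+\lambda)\|\le\Psi_j(t)^{1/2}+(\nu+1)\ell\lambda+\varepsilon_j.$$

Combining these three estimates yields

$$\limsup_j\ \sup_{0\le t\le T}\|w_j(t)-\zeta(t)\|\le\|w-\zeta_0\|+2(\nu+1)\ell\lambda.$$

Let $\lambda\downarrow0$. Then let $\zeta_0\to w$, using $\|\zeta(t)-S_p(t)w\|\le\|\zeta_0-w\|$. □

We can now show that an iterate at distance $r$ comes close to $C_i$ within a multiple of $r^{1-p_i}$ steps.

**Lemma 7** *Let $0\le i\le m$ and $\varepsilon>0$. There are $T,\rho>0$ such that every admissible sequence with $\|u^0-\hat u\|\le\rho$ and $d(u^0)>0$ satisfies*

$$d_i(u^N)\le\varepsilon\,d(u^0)\qquad\text{for all }N\ge T\,d(u^0)^{1-p_i}.$$

*Proof* It suffices to prove that, for every rescaled family,

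$$N_jr_j^{p_i-1}\to\infty\quad\Longrightarrow\quad\operatorname{dist}(w_j^{N_j},C_i)\to0.\tag{3.14}$$

Indeed, counterexamples to the lemma with $T=j$ and $\rho=1/j$ would contradict (3.14), on taking $r_j=d(u_j^0)$ and letting $q_j\in Q$ be nearest to $u_j^0$.

We prove (3.14) by induction on $i$. Since the argument applies to every subsequence, we may pass to subsequences freely. Tails of admissible sequences are admissible. After discarding initial iterates, we may therefore assume also that $N_jr_j^{p_{i+1}-1}\to0$.

It is now enough to show that

$$\min_{0\le k\le N_j}\operatorname{dist}(w_j^k,C_i)\to0.\tag{3.15}$$

For then $w_j^{k_j}\to z\in C_i=D_{p_{i+1}}$ along a subsequence, with $k_j\le N_j$. Applying (3.10) from the index $k_j$ gives $w_j^{N_j}\to z$.

Let $i=0$. By (3.3), there are $k_j<N_j$ with

$$\|u_j^{k_j}-v_j^{k_j+1}\|\le r_j\|w_j^0\|/\sqrt{\mu N_j}=o(r_j).$$

By (3.2), $A(v_j^{k_j+1})$ has an element of norm $o(r_j)$. Property (G1) with $p=1$ shows that all cluster points of $w_j^{k_j}$ lie in $C_0$. This proves (3.15).

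Let $i\ge1$. Choose $p'\in(p_{i-1},p_i)$ and put $n_j=\lceil r_j^{1-p'}\rceil$. By the induction hypothesis, we may assume that $w_j^{n_j}\to w\in C_{i-1}=D_{p_i}$. For each fixed $t$, Lemma 6 gives

$$w_j^{\,n_j+\lfloor tr_j^{1-p_i}\rfloor}\to S_{p_i}(t)w.$$

The index on the left is at most $N_j$ for large $j$. The upper limit of the minimum in (3.15) is therefore at most $\operatorname{dist}(S_{p_i}(t)w,C_i)$. By Lemma 1, this tends to zero as $t\to\infty$. □

The next lemma is the source of all lower bounds. Once an iterate near $\hat u$ makes a small angle with $C_{i-1}$, the sequence can no longer converge faster than $k^{-\delta_i}$.

**Lemma 8** *Let $1\le i\le m$. There are $c,\rho>0$ such that every admissible sequence with*

$$\|u^0-\hat u\|\le\rho,\qquad d(u^0)>0,\qquad d_{i-1}(u^0)\le d(u^0)/8\tag{3.16}$$

*satisfies $\liminf_kk^{\delta_i}d(u^k)\ge c$.*

*Proof* Write $r=d(u^0)$. We first claim that there are $t_0,\rho>0$ such that (3.16) implies

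$$\|u^N-u^0\|\le r/2\qquad\text{for }N=\lceil t_0r^{1-p_i}\rceil.\tag{3.17}$$

Otherwise, counterexamples with $t_0=\rho=1/j$ give a rescaled family with

$$N_jr_j^{p_i-1}\to0,\qquad\|w_j^{N_j}-w_j^0\|>1/2,\qquad\operatorname{dist}(w_j^0,C_{i-1})\le1/8.$$

We may assume that $w_j^0\to w$. Choose $z\in C_{i-1}=D_{p_i}$ with $\|w-z\|\le1/8$. Then (3.10) gives $\limsup_j\|w_j^{N_j}-w_j^0\|\le1/4$, a contradiction.

By (3.17), $d(u^N)\ge r/2$. Since $p_i>p_{i-1}$, after decreasing $\rho$ we can apply Lemma 7 with index $i-1$ and $\varepsilon=1/16$ at this value of $N$. It gives

$$d_{i-1}(u^N)\le r/16\le d(u^N)/8.$$

Thus $u^N$ again satisfies (3.16). Repeating the argument produces indices $0=k_0<k_1<\cdots$ with

$$k_{l+1}-k_l\ge t_0\,d(u^{k_l})^{1-p_i},\qquad d(u^{k_{l+1}})\ge d(u^{k_l})/2.$$

For $l\ge1$ and $k_l\le k\le k_{l+1}$, we conclude that

$$d(u^k)\ge\tfrac14d(u^{k_{l-1}})\ge\tfrac14(t_0/k_l)^{\delta_i}\ge\tfrac14(t_0/k)^{\delta_i}.\qquad\square$$

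For the upper bounds we use an elementary counting argument.

**Lemma 9** *Let $p>1$ and $T>0$, and let $r_k\ge0$ be nonincreasing with limit zero. Suppose that, for all large $k$ with $r_k>0$, we have $r_{k+N}\le r_k/2$ whenever $N\ge Tr_k^{1-p}$. Then $\limsup_kk^{1/(p-1)}r_k$ is bounded by a constant depending only on $T$ and $p$.*

*Proof* Start at an index $k_0$ from which the hypothesis holds and $r_k\le1$. At most $1+T2^{(l+1)(p-1)}$ of the remaining terms lie in $(2^{-l-1},2^{-l}]$. Summing over $l$ gives $k-k_0\le C(T,p)\,r_k^{1-p}$ whenever $r_k>0$. □

### 3.4 Linear and polynomial convergence

**Theorem 1** *Suppose that Assumptions 1 and 2 hold for $\iota\in\{\rm I,II,III\}$, and let $\hat u\in\widehat{\mathcal U}$. There are constants $\xi\in(0,1)$ and $0<c\le C$ such that every sequence generated by method $\iota$ with limit $\hat u$ has exactly one of the following properties.*

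*(1) For all large $k$, $\ \|u^{k+1}-\hat u\|_{G_\iota}\le\xi\|u^k-\hat u\|_{G_\iota}$.*

*(2) There is $i\in\{1,\dots,m\}$ such that, for all large $k$,*

$$c\,k^{-\delta_i}\le\operatorname{dist}_{G_\iota}(u^k,\widehat{\mathcal U})\le\|u^k-\hat u\|_{G_\iota}\le C\,k^{-\delta_i}.\tag{3.18}$$

*The exponents $\delta_i$ belong to the finite set $\Sigma\subset\mathbb Q$, which depends only on problem (1.1).*

*Proof* Take $Q=\{\hat u\}$ and put $r_k=\|u^k-\hat u\|$. If some $r_k$ vanishes, then so do all later ones, and (1) holds. Assume that all $r_k$ are positive.

For $z\in\widehat{\mathcal U}$, (3.3) gives $\|\hat u-z\|\le\|u^k-z\|$, that is, $2\langle u^k-\hat u,z-\hat u\rangle\le r_k^2$. All cluster points of $(u^k-\hat u)/r_k$ therefore lie in the polar cone of $\mathcal T=C_m$. Hence $d_m(u^k)/r_k\to1$. We may thus let $i\in\{0,\dots,m\}$ be the smallest index such that

$$d_i(u^k)>r_k/8\qquad\text{for all large }k.\tag{3.19}$$

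*Case $i=0$.* There are $c_0\in(0,1)$ and $\rho>0$, independent of the sequence, such that $r_k\le\rho$ and $d_0(u^k)>r_k/8$ imply $s_k\ge c_0r_k$. Otherwise we could select iterates satisfying the second inequality with $r_k\to0$ and $s_k/r_k\to0$. By (3.2) and (G1), their directions would cluster in $C_0$, a contradiction. Now (3.3) gives (1) with $\xi=(1-\mu c_0^2)^{1/2}$.

*Case $i\ge1$.* By minimality, $d_{i-1}(u^k)\le r_k/8$ for infinitely many $k$. Apply Lemma 8 from a sufficiently late such index. Together with (3.4), this gives the lower bound in (3.18).

For the upper bound, use Lemma 7 with $\varepsilon=1/16$. For large $k$ and $N\ge Tr_k^{1-p_i}$, it follows from (3.19) that

$$r_{k+N}/8<d_i(u^{k+N})\le r_k/16.$$

Lemma 9 completes (3.18). The constants supplied by Lemmas 7–9 do not depend on the sequence. □

By Lemma 5(1), calmness at the limit excludes alternative (2), in agreement with [15, Theorem 2]. Theorem 1 also shows that R-linear convergence of a single sequence already implies its Q-linear convergence. In the polynomial case, the iterates have a continuous-time description.

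**Corollary 1** *In case (2) of Theorem 1, every sequence of indices $k\to\infty$ has a subsequence along which $t\mapsto k^{\delta_i}(u^{\lfloor tk\rfloor}-\hat u)$ converges, uniformly on compact subsets of $[1,\infty)$, to a nonvanishing semigroup trajectory of*

$$-G_\iota w'(t)\in A_{p_i}(w(t)).$$

*In particular, PDFP and AFBA with equal stepsizes have the same limit equations.*

*Proof* Apply Lemma 7 with index $i-1$, starting from the iterate $\lfloor k/2\rfloor$. Since $p_{i-1}<p_i$, (3.18) gives $d_{i-1}(u^k)=o(k^{-\delta_i})$. The cluster points of $k^{\delta_i}(u^k-\hat u)$ therefore lie in $D_{p_i}$. Apply Lemma 6 to the tails starting at $k$, with $r=k^{-\delta_i}$, so that $r^{1-p_i}=k$. The limit does not vanish, by (3.18). □

### 3.5 Necessity of calmness

Theorem 1 lists the rates that are possible. We now show that the slowest rate at a relative interior solution actually occurs.

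**Theorem 2** *Suppose that Assumptions 1 and 2 hold for $\iota\in\{\rm I,II,III\}$, and let $\hat u\in\operatorname{ri}\widehat{\mathcal U}$. There is a largest $\gamma\in(0,1]$ for which an error bound of order $\gamma$ holds at $\hat u$. It equals $1/p_m$ and is the same at all points of $\operatorname{ri}\widehat{\mathcal U}$.*

*Suppose that the problem is not calm at $\hat u$, so that $\gamma<1$, and put $\delta=\gamma/(1-\gamma)$. Then there are $c,C>0$ with the following properties.*

*(1) Every sequence generated by method $\iota$ from a point sufficiently close to $\hat u$ satisfies $\|u^k-u^\infty\|\le Ck^{-\delta}$ for all large $k$.*

*(2) There is an open set $O$, of density at least $1/2$ at $\hat u$, such that every sequence with $u^0\in O$ satisfies*

$$c\,k^{-\delta}\le\operatorname{dist}(u^k,\widehat{\mathcal U})\le\|u^k-u^\infty\|\le C\,k^{-\delta}\qquad\text{for all large }k.$$

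*Proof* The statements about $\gamma$ follow from Lemmas 4(2) and 5. If $\gamma<1$, then $m\ge1$ and $\delta=\delta_m$. Take $Q=\widehat{\mathcal U}$. Near $\hat u$, the solution set coincides with $\hat u+\mathcal T$, so $d=d_m$ there. Lemma 7 with $i=m$ and $\varepsilon=1/2$, Lemma 9 and (3.4) prove (1).

The cone $C_{m-1}$ strictly contains the subspace $\mathcal T$. It therefore contains a unit vector $e\perp\mathcal T$. We claim that for each $\alpha\in(0,1)$ there is $\rho_\alpha>0$ with the following property. If

$$0<\|u^0-\hat u\|<\rho_\alpha,\qquad\langle u^0-\hat u,e\rangle>\alpha\|u^0-\hat u\|,\tag{3.20}$$

then some iterate satisfies (3.16) with $i=m$.

Suppose not, and take counterexamples with $r_j=\|u_j^0-\hat u\|\to0$. Rescale with $q_j=\hat u$. Choose $p'\in(p_{m-1},p_m)$ and put $N_j=\lceil r_j^{1-p'}\rceil$. Along a subsequence, $w_j^0\to w$ and $w_j^{N_j}\to w'$. By (3.14), $w'\in C_{m-1}$.

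For every $t>0$ we have $te\in C_{m-1}=D_{p_m}$, so (3.10) gives $\|w'-te\|\le\|w-te\|$. Squaring, dividing by $t$ and letting $t\to\infty$ yields

$$\langle w',e\rangle\ge\langle w,e\rangle\ge\alpha.$$

Since $e\perp\mathcal T$, it follows that $d(u_j^{N_j})\ge\alpha r_j/2$ for large $j$. On the other hand, $d_{m-1}(u_j^{N_j})=o(r_j)$. Thus $u_j^{N_j}$ satisfies (3.16), which proves the claim.

Choose the $\rho_\alpha$ so small that (1) applies, and let $O$ be the union over $\alpha$ of the open sets (3.20). Their directions exhaust an open half-space as $\alpha\downarrow0$, so $O$ has density at least $1/2$ at $\hat u$. For $u^0\in O$, Lemma 8 gives the lower bound. □

**Remark 1** Any unit vector $e\in C_{m-1}\cap\mathcal T^\perp$ can be used in this proof. If both $e$ and $-e$ qualify, then $O$ can be chosen to have density one.

**Corollary 2** *Suppose that Assumption 1 holds, and consider stepsizes satisfying Assumption 2.*

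*(1) The problem is calm either at every point of $\operatorname{ri}\widehat{\mathcal U}$ or at no solution. If one of the three methods, for one choice of stepsizes, converges R-linearly from every starting point, then the first alternative holds.*

*(2) If the saddle point is unique, the following are equivalent:*

- *(a) the problem is calm at its saddle point;*
- *(b) one of the methods, for one choice of stepsizes, converges R-linearly from every starting point;*
- *(c) each of the methods, for all stepsizes, converges Q-linearly in its $G_\iota$-norm from every starting point.*

*Proof* Calmness at one solution implies calmness at all nearby solutions, and these include relative interior points. Part (1) now follows from Theorem 2, and it contains the implication (b)⇒(a). Lemma 5(1) and Theorem 1 give (a)⇒(c), and (c)⇒(b) is immediate. □

## 4 Applications to some convex models

### 4.1 Conic programming

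Consider $\min\{\langle c,x\rangle:Kx=b,\ x\in\mathcal K\}$, where $\mathcal K$ is a product of nonnegative orthants, second-order cones and positive semidefinite cones. This is (1.1) with $f$ equal to $\langle c,\cdot\rangle$ plus the indicator of $\mathcal K$, $h=0$ and $g=\langle b,\cdot\rangle$. These functions are semialgebraic.

Whenever a KKT point exists and $\tau\sigma L^2<1$, every Chambolle-Pock sequence therefore converges either Q-linearly or at an exact rational power rate. Neither strict complementarity nor nondegeneracy is needed. Moreover, [16] exhibits an open set of sublinearly convergent sequences for one semidefinite program. By Theorem 2, such a set exists for every program of this class whose unique KKT point is not calm.

### 4.2 Isotropic TV-$\ell_2$ image restoration

In [15, Sect. 4.3], calmness of the TV-$\ell_2$ model is deduced from polyhedrality. That argument applies when the dual constraint is a box, which corresponds to anisotropic total variation. For isotropic total variation the dual constraint is a product of discs, and calmness can fail.

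Take a $2\times2$ image with Neumann boundary conditions. We omit the dual components that multiply identically zero differences, since they stay zero when initialized at zero. Then

$$Kx=(x_2-x_1,\ x_3-x_1,\ x_4-x_2,\ x_4-x_3).$$

Let $f$ be the indicator of $[0,1]^4$, let $h(x)=2\|x-b\|^2$, and let $g$ be the indicator of $\{y:y_1^2+y_2^2\le1,\ |y_3|\le1,\ |y_4|\le1\}$. Choose

$$\hat x=\tfrac12(1,1,1,1),\qquad\hat y=\tfrac1{\sqrt2}(1,1,0,0),\qquad b=\hat x+\tfrac14K^*\hat y\in[0,1]^4.$$

**Proposition 3** *The point $\hat u=(\hat x,\hat y)$ is the unique saddle point of this problem, and $\gamma=1/3$. For each of the three methods and all stepsizes satisfying Assumption 2, the error $\|u^k-\hat u\|$ has exact order $k^{-1/2}$ for an open set of starting points of density one at $\hat u$.*

*Proof* Clearly $0\in A(\hat u)$. The kernel of $K^*$ is spanned by $n=(1,-1,1,-1)$. For $y\in\operatorname{dom}g$, write $\Delta=y-\hat y=tn+\zeta$ with $\zeta\perp n$. The disc constraint gives

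$$\Delta_1^2+\Delta_2^2\le-\sqrt2(\Delta_1+\Delta_2)\le2\|\zeta\|.$$

Since $t=\Delta_1-\zeta_1$ and $\operatorname{dom}g$ is bounded, it follows that

$$\|y-\hat y\|^2\le C\|K^*(y-\hat y)\|.\tag{4.1}$$

Strong convexity makes $\hat x$ the unique primal solution. As the box constraint is inactive at $\hat x$, (4.1) makes $\hat y$ unique as well.

Let $a\in A(u)$, with $r=\|u-\hat u\|$ small. The first block of $a$ is $4(x-\hat x)+K^*(y-\hat y)$, and $4\|x-\hat x\|^2\le\langle a,u-\hat u\rangle\le r\|a\|$. Combining these facts with (4.1) gives

$$r^2\le C'\big(\sqrt{r\|a\|}+\|a\|\big).$$

Hence $\|a\|\ge cr^3$, so $\gamma\ge1/3$.

For the reverse inequality, put $t=\sin\vartheta/\sqrt2$ and $\varepsilon=(1-\cos\vartheta)/\sqrt2$ for small $\vartheta$, and define

$$y=\hat y+tn-\varepsilon\,(1,1,\tfrac13,\tfrac13),\qquad x=\hat x-\tfrac14K^*(y-\hat y).$$

Then $y_1^2+y_2^2=1$ and $Kx=\lambda\hat y$ with $\lambda=2\sqrt2\,\varepsilon/3\ge0$. Since $\lambda(y_1,y_2,0,0)\in\partial g(y)$, the set $A(x,y)$ contains

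$$\big(0,\ \lambda(y_1-\hat y_1,\,y_2-\hat y_2,\,0,\,0)\big)=O(|\vartheta|^3).$$

At the same time, $(x,y)-\hat u=\vartheta(0,n)/\sqrt2+O(\vartheta^2)$. Thus $\gamma=1/3$. Both signs of $\vartheta$ are allowed, so $\pm(0,n)\in D_3=C_{m-1}$. Theorem 2 and Remark 1 complete the proof. □

### 4.3 Averaged fixed-point iterations

The proofs of Theorems 1 and 2 use only admissibility and the fact that $A$ is a semialgebraic maximal monotone operator with a zero. They therefore also apply to $u^{k+1}=Vu^k$, where $V$ is a semialgebraic $\alpha$-averaged mapping on a Euclidean space with a fixed point, and $\alpha\in(0,1)$.

To see this, take $A=R=I-V$, $G=I$ and $v^{k+1}=u^{k+1}$. Nonexpansiveness gives (3.2) with $\kappa=1$. Since $A$ is $1/(2\alpha)$-cocoercive,

$$\langle Au^k-Az,\,u^{k+1}-z\rangle\ge\tfrac1{2\alpha}\|Au^k-Az\|^2-s_k\|Au^k-Az\|\ge-\tfrac\alpha2s_k^2.$$

Inserting this into the identity

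$$\|u^{k+1}-z\|^2=\|u^k-z\|^2-s_k^2-2\langle Au^k,u^{k+1}-z\rangle$$

gives (3.1) with $\mu=1-\alpha$. This covers Douglas-Rachford splitting and cyclic projections with semialgebraic convex data. The exponents are then those of $I-V$.

## 5 Sharpness of the results

In Examples 1 and 2 we take $\mathcal Y=\mathbb R$, $K=0$, $h=0$ and $g(y)=y^2/2$. All three methods reduce to $x^{k+1}=\operatorname{prox}_{\tau f}(x^k)$ and $y^{k+1}=y^k/(1+\sigma)$.

**Example 1** (the exponents and the constant $1/2$) Given rationals $1<p_1<\dots<p_m$, let

$$f(x)=\sum_{i=1}^m\Big(\frac{\max\{x_i,0\}^{p_i+1}}{p_i+1}+\frac{\min\{x_i,0\}^2}2\Big).$$

A nonpositive coordinate converges linearly. A positive one satisfies $x_i^k=x_i^{k+1}+\tau(x_i^{k+1})^{p_i}$ and has exact order $k^{-1/(p_i-1)}$. Thus any finite set of positive rational exponents can occur in a single problem. The slowest rate occurs precisely on the half-space $x_m^0>0$, so the density $1/2$ in Theorem 2 is optimal.

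**Example 2** (semialgebraicity) For $j\ge2$, let $r_j=4^{-j^2}$ and $I_j=[r_j/j,\,2r_j]$. These intervals are disjoint. Define a continuous, odd, nondecreasing function $\varphi$ as follows. It equals $r_j/j$ on $[r_j/j,r_j]$, is affine on $[r_j,2r_j]$, and satisfies $\varphi(x)=x$ at all positive $x$ outside the $I_j$. Let $f'=\varphi$. The unique solution is the origin, and calmness fails because $\varphi(r_j)/r_j\to0$.

Let $x^0>0$, so that $x^k=x^{k+1}+\tau\varphi(x^{k+1})$. At most $1+2j/\tau$ iterates lie in $I_j$. When $x^k=4^{-\ell}$, only intervals with $j^2\le\ell+1$ have been visited, and they account for $O(\ell)$ steps. Every other step divides $x$ by $1+\tau$. Hence $k=O(\ell)$. By symmetry, every sequence converges R-linearly, so Corollary 2 fails.

Theorem 1 fails as well. Since $\varphi(x)\le x$ for $x>0$, for every large $j$ some $x^{k+1}$ lies in $[r_j/(1+\tau),r_j]$. At that step $x^k/x^{k+1}\le1+\tau(1+\tau)/j$. With $y^0=0$, the convergence is therefore neither Q-linear nor of exact polynomial order.

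**Example 3** (the relative interior) Let $\mathcal X=\mathbb R$, $\mathcal Y=\mathbb R^2$, $f=h=0$ and $Kx=(x,0)$. Let $g$ be the support function of $P=\{(a,b):b\le-a^2/2\}$. Thus $g(y)=y_1^2/(2y_2)$ for $y_2>0$, $g(0)=0$, and $g=\infty$ elsewhere. The solution set is the ray $\{x=y_1=0,\ y_2\ge0\}$. For $y_2>0$,

$$A(x,y)=\big(y_1,\ y_1/y_2-x,\ -y_1^2/(2y_2^2)\big),$$

so the problem is calm at every solution with $y_2>0$. It is not calm at the origin, since $(0,0,-x^2/2)\in A(x,0,0)$.

Nevertheless, every sequence converges Q-linearly under Assumption 2. All subgradients of $g$ lie in $P$, so $y_2^k$ is nondecreasing. If its limit is positive, Lemma 5(1) and Theorem 1 apply. Otherwise $y^k=0$ for all $k\ge1$. The dual update then forces $(x^k,0)\in P$, and hence $x^k=0$, for $k\ge1$. Thus a failure of calmness confined to the relative boundary need not slow down any sequence.

## 6 Conclusions

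For solvable semialgebraic saddle point problems and the standard stepsizes, every sequence generated by Condat-Vu, PDFP or AFBA converges either Q-linearly or at an exact rational power rate. The candidate exponents are determined by the KKT operator alone. Linear convergence from all starting points requires calmness on the relative interior of the solution set, and is equivalent to calmness when the solution is unique.

These results concern the distance of the iterates to their limit and to the solution set. They do not determine which intermediate exponents a given method attains, or when a failure of calmness confined to the relative boundary produces a slow sequence.
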